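\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,algorithm,float,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\DDD}{\mathcal{D}}
\newcommand{\FFF}{\mathcal{F}}
\newcommand{\III}{\mathcal{I}}
\newcommand{\error}{{\rm error}}
\newcommand{\opt}{{\rm opt}}
\newcommand{\cost}{{\rm cost}}
\newcommand{\zero}{{\rm zero}}
\newcommand{\miss}{{\rm miss}}
\newcommand{\polylog}{\mathop{\rm polylog}}
\newcommand{\RW}{\texttt{Reweight}}
\newcommand{\PR}{\texttt{Predict}}

\title{Private Prediction at Nearly the Non-Private Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

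\begin{document}
\maketitle

\begin{abstract}
A private predictor keeps its model hidden and only labels the points it is asked about. The whole sequence of labels must be differentially private with respect to the training set. We show that, at constant $\eps$, this costs only polylogarithmic factors over non-private agnostic learning, for every concept class and even when the queries are adversarial. Our results are the following.
\begin{itemize}
\item {\bf Linear sample complexity.} Every class of VC dimension $d$ has an $(\eps,\delta)$-private predictor that keeps excess error $\alpha$ throughout $T$ adaptively chosen queries, using $\tilde O(\frac{d}{\alpha^2\eps})\cdot\polylog T$ examples. The dependence on $d$ and $\alpha$ is optimal up to logarithmic factors. This answers two questions of Yan [2026], who obtained $\tilde O(d^{3.5}\log^{3.5}T)$ for queries that are fixed in advance.
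\item {\bf Robustness.} If a $\gamma$ fraction of the queries comes from the underlying distribution, the predictor can run forever, with $\polylog(1/\gamma)$ in place of $\polylog T$.
\item {\bf An alternative to subsample-and-aggregate.} Privately evaluating $T$ black-box functions, each of which needs $m$ records, takes about $m\sqrt T$ records by the standard method. We show that $\tilde O(m+\sqrt{mT})$ records suffice if the records may be reweighted, all but a small fraction of them by a bounded factor.
\end{itemize}
\end{abstract}

\section{Introduction}

A hypothesis that was trained on personal data can reveal that data. {\em Private learning} \cite{KLNRS} prevents this by requiring the learner to be differentially private.

\begin{definition}[\cite{DMNS}]
A randomized algorithm $\mathcal A$ is {\em $(\eps,\delta)$-differentially private (DP)} if $\Pr[\mathcal A(S)\in F]\le e^\eps\Pr[\mathcal A(S')\in F]+\delta$ for every event $F$ and all datasets $S,S'$ that differ in one record.
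\end{definition}

The price can be unbounded. Thresholds on the line have VC dimension one, and no finite sample suffices to learn them privately \cite{BNSV,ABLMM}. Dwork and Feldman \cite{DF} therefore proposed {\em private prediction}, in which the hypothesis stays hidden and only its predictions have to be private. For a class of VC dimension $d$, one prediction takes a number of examples linear in $d$ \cite{DF,DaganF}. A deployed model makes many predictions, however, and the standard solution for $T$ of them takes about $d\sqrt T$ examples \cite{DF,BTT}. It trains about $\sqrt T$ models on disjoint parts of the data and lets them vote.

Later work removed the factor $\sqrt T$ in various settings. When all queries are drawn from the underlying distribution, about $d^{1.5}$ examples suffice for any number of them \cite{NB}, and about $d^2$ suffice to protect the queries as well \cite{NNSY}. Stemmer \cite{Stemmer} pointed out that such predictors can be poisoned by adversarial queries. He considered streams in which only a $\gamma$ fraction of the queries is honest, and obtained the bound $d^2/\gamma$ for general classes and $d\cdot\polylog(1/\gamma)$ for rectangles and decision stumps. For streams with no honest queries at all, and with privacy for the training set, Yan proved the following.

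\begin{theorem}[\cite{Yan}, informal]
Every class of VC dimension $d$ has a private predictor that answers $T$ queries of an {\em oblivious} adversary using $\tilde O(d^{3.5}\log^{3.5}T)$ examples. Halfspaces in $\R^d$ have one that answers $T$ queries of an {\em adaptive} adversary using $\tilde O(d^{5.5}\log T)$ examples.
\end{theorem}

Yan asked whether the oblivious bound can be made $\tilde O(d)\cdot\polylog T$, and whether a polylogarithmic dependence on $T$ is possible for all VC classes against adaptive adversaries. Both are parts of one basic question: does a private predictor that serves a long, uncontrolled stream need substantially more data than a non-private learner?

\subsection{Our Contributions}

We show that it does not.

\begin{theorem}[informal]\label{thm:intro}
Every class of VC dimension $d$ has an $(\eps,\delta)$-private predictor that, with probability $1-\beta$, has excess error at most $\alpha$ throughout $T$ adaptively chosen queries, using
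$$\frac{d}{\alpha^2\eps}\cdot\polylog\left(\frac{dT}{\alpha\beta\delta}\right)$$
examples. The distribution need not be realizable.
\end{theorem}

Agnostic learning requires $\Omega(d/\alpha^2)$ examples even without privacy \cite{AB}, so the dependence on $d$ and $\alpha$ is optimal up to logarithmic factors. The theorem also gives a predictor that runs forever when a $\gamma$ fraction of the queries is honest, using $\tilde O(d)\cdot\polylog(1/\gamma)$ examples (Corollary~\ref{cor:ever}). As far as the privacy of the training set is concerned, every class thus has the dependence on $d$ and $\gamma$ that Stemmer found for rectangles.

\paragraph{An alternative to subsample-and-aggregate.}
Getting a bound linear in $d$ requires a new privacy mechanism. In subsample-and-aggregate \cite{NRS}, each voter has its own $m\gtrsim d$ records, and $K$ contested votes take about $m\sqrt K$ records. Even if only $K\approx d$ votes are ever contested, this is $d^{1.5}$. We replace $m\sqrt K$ with $m+\sqrt{mK}$, for arbitrary black-box functions.

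\begin{theorem}[informal]\label{thm:introtool}
There is a $(1,\delta)$-DP algorithm that answers $T$ adaptively chosen $[0,1]$-valued functions of a subsample, given $N=\tilde O(m+\sqrt{mT/a})$ records. Each answer is within $1/10$ of the mean of the function on a random subsample. The inclusion probabilities are set before the function is seen. They are all at most $3m/N$, and all but an $a$ fraction of them are at least $m/(3N)$. Outside of the logarithms, $T$ can be replaced by the sum of the variances of the functions.
\end{theorem}

The freedom to reweight is a real relaxation. It is harmless for learning, since a concept that fits the remaining records still has small error.

\paragraph{Related techniques.}
Blanc \cite{Blanc} showed that a one-bit subsampling query reveals only $O(m/N)$ bits about a random dataset. That is an average-case guarantee, and Theorem~\ref{thm:introtool} obtains worst-case privacy at the corresponding rate. Retiring records that have been used too much is the idea behind individual privacy accounting \cite{KMS,FZ}. Down-weighting influential records was used by \cite{CLPS} for a single U-statistic. Our privacy proof uses noise to pull two executions together, in the spirit of amplification by iteration \cite{FMTT} and of asymptotic coupling \cite{HMS}.

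The predictor uses several known ingredients: relabeling \cite{BNS,ABMS}, selecting a hypothesis with the help of public unlabeled points \cite{BNS,ABM}, target charging \cite{CL}, and the moment method for generalization \cite{DFHPRR}. Deciding by a counting potential which queries to trust is related to learning with abstentions \cite{GHMS}.

\paragraph{Scope.}
We work in the model of \cite{DF,Yan}. It is weaker than that of \cite{NNSY,Stemmer} in that the queries are not protected. In addition, the adversary in our accuracy guarantee learns about the training set only through the predictions, whereas the one in \cite{Stemmer} may see it. We do not know whether Corollary~\ref{cor:ever} holds in that stronger model. Our algorithms are not computationally efficient, and we have not optimized the (large) powers of the logarithms. We also do not know whether $1/\alpha^2$ can be improved to $1/\alpha$ in the realizable case.

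\section{Preliminaries}

\paragraph{Notation.}
Datasets have a fixed size, and are {\em neighboring} if they differ in one record. We write $Y\approx_{(\eps,\delta)}Y'$ if the inequality in the definition of DP holds in both directions. The norm $\|\cdot\|$ is Euclidean, $\|\cdot\|_F$ is the Frobenius norm, and $A+j=A\cup\{j\}$. Throughout, $C\subseteq\{0,1\}^X$ has VC dimension $d\ge1$ and satisfies the usual measurability conditions. For a distribution $\DDD$ over $X\times\{0,1\}$, let $\error_\DDD(h)=\Pr_{(x,y)\sim\DDD}[h(x)\ne y]$ and $\opt=\inf_{h\in C}\error_\DDD(h)$.

\subsection{Preliminaries from private prediction}

\begin{definition}[following \cite{DF,NNSY,Yan}]
A {\em predictor} receives a dataset $S\in(X\times\{0,1\})^n$. In every round $t\in[T]$ it selects a hypothesis $h_t$, receives a query $q_t\in X$, and outputs $h_t(q_t)$. An {\em adversary} chooses each query based on the earlier queries and outputs.

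The predictor is {\em $(\eps,\delta)$-private} if, for every adversary, the adversary's view is an $(\eps,\delta)$-DP function of $S$. It is {\em $(\alpha,\beta)$-accurate} if, for every $\DDD$ and every adversary (which may depend on $\DDD$), when $S\sim\DDD^n$ we have
$\Pr[\exists t:\ \error_\DDD(h_t)>\opt+\alpha]\le\beta$.
\end{definition}

\subsection{Standard tools}

\begin{fact}[see \cite{AB}]\label{fact:vc}
The class $C$ realizes at most $(n+1)^d$ labelings of any $n$ points. A sample of size $O((d+\ln\frac1\beta)/a^2)$ suffices for the following to hold with probability $1-\beta$: for all $h,h'\in C$, the error of $h$ and the probability that $h$ and $h'$ disagree are within $a$ of their empirical values.
\end{fact}

\begin{fact}[exponential mechanism \cite{MT}]\label{fact:em}
Given $k$ candidates with scores of sensitivity one, selecting a candidate with probability proportional to $e^{-\eps\cdot{\rm score}/2}$ is $(\eps,0)$-DP. With probability $1-\beta$, the selected score exceeds the minimum by at most $\frac2\eps\ln\frac k\beta$.
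\end{fact}

\begin{fact}[subsampling \cite{KLNRS,BBG}]\label{fact:sub}
Running an $(\eps,\delta)$-DP algorithm on a uniformly random $n$-subset of $n'$ records is $(\frac{n}{n'}(e^\eps-1),\delta)$-DP.
\end{fact}

We also use {\em group privacy}: if $Y_{i-1}\approx_{(\eps,\delta)}Y_i$ for all $i\in[k]$, then $Y_0\approx_{(k\eps,\,ke^{k\eps}\delta)}Y_k$. Finally, {\em Ville's inequality} states that a nonnegative supermartingale ever reaches $s$ times its initial value with probability at most $1/s$.

\section{An Alternative to Subsample-and-Aggregate}\label{sec:tool}

Let $S$ be a dataset of $N$ records. A {\em subsample query} is a function $f$ that maps a set $B\subseteq[N]$, together with the records of $S$ indexed by $B$, to a number $f(B)\in[0,1]$.

\subsection{A simplified overview of our construction}

Suppose that $B$ contains each index with probability $p$. One record can change the mean of $f$ by $p$, which is why the standard approach supports only $1/p^2$ queries. But the squared influences of all the records sum to $O(p)$. Over $T$ queries, then, only about $pT$ records accumulate a large influence, and we would like to retire just those. The difficulty is that influences depend on the other records. Changing one record changes which others are retired, this changes further influences, and the difference between two executions may grow exponentially.

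We design the retirement so that this difference cannot grow. Each record has a {\em charge} $u_j$ and is sampled with probability $pe^{-u_j}$. We compute a vector $G$ that lists the joint influences of all small sets of records, and we charge each record for the squared influences of the sets that contain it. We also move the charges by a random amount that is tied to a noisy measurement $Y$ of $G$.

Now compare two executions that obtain the same $Y$, with charges differing by $\Delta$ and influence vectors differing by $E$. The two parts of the update combine to add $HE$ to $\Delta$, for a matrix $H$ such that $E\approx-H^\top\Delta$. Hence $\|\Delta\|^2$ {\em drops} by about $\|E\|^2$, which is proportional to the information that $Y$ leaks in this round. The total leakage is therefore bounded in terms of the initial distance. Lastly, a record with a large initial charge is practically absent, so replacing a record reduces to changing its initial charge.

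\subsection{The algorithm}

Fix $\eps\in(0,1]$ and an integer $\Lambda\ge C_0\ln(2NT)$, where $C_0$ is a large absolute constant. Set
$$\sigma=\frac{20\Lambda^{3/2}}{\eps},\qquad \lambda=10\Lambda\sigma,\qquad\text{and fix}\quad 0<p\le\frac1{100\lambda^4}.$$
For $u\in\R^N$ let $\pi_j=p\,e^{-\max(u_j,-1)}\le3p$, and let $B$ contain each $j$ independently with probability $\pi_j$. For a query $f$ and $A\subseteq[N]$ define
$$G_A=G_A(u)=\lambda^{|A|+1}\;\E\Big[f(B)\prod_{j\in A}\frac{\one_{j\in B}-\pi_j}{1-\pi_j}\Big].$$
Let $\III=\{A\subseteq[N]:|A|\le\Lambda\}$. For $G\in\R^\III$ define a vector $D(G)\in\R^N$ and a matrix $J(G)\in\R^{N\times\III}$ by
$$D(G)_j=\frac12\sum_{A\in\III:\,j\in A}G_A^2,\qquad
J(G)_{j,A}=\begin{cases}G_{A+j}/\lambda&\text{if }j\notin A\text{ and }|A|<\Lambda,\\0&\text{otherwise.}\end{cases}$$
Note that $J$ is linear in $G$, and that its $j$th row has squared norm $2D(G)_j/\lambda^2$.

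\begin{algorithm}[H]
\caption{\bf \RW}
{\bf Input:} A dataset of $N$ records and parameters $T,\eps,\Lambda,p$ as above.
\begin{enumerate}[itemsep=-1pt]
\item Let $u=0\in\R^N$.
\item For $t=1,\dots,T$:
\begin{enumerate}[topsep=-2pt,itemsep=-1pt]
\item Obtain a query $f_t$ and compute $G=(G_A(u))_{A\in\III}$.
\item Let $Y=G+\sigma\xi$, where $\xi$ is a fresh standard Gaussian vector in $\R^\III$.
\item Output $Y_\emptyset/\lambda$.
\item Let $u\leftarrow u+D(G)+J(G)(G-Y)$.
\end{enumerate}
\end{enumerate}
\end{algorithm}

Let $u(t)$ be the charges after round $t$. Let $F_t$ and $V_t$ be the mean and the variance of $f_t(B)$ under $u(t-1)$.

\begin{theorem}\label{thm:tool}
\RW\ is $(\eps,e^{-\Lambda/2})$-DP for $T$ adaptively chosen queries. With probability at least $1-e^{-\Lambda/2}$, the following hold for all $t\in[T]$.
\begin{enumerate}[itemsep=-1pt]
\item The $t$th answer is within $1/10$ of $F_t$.
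\item All coordinates of $u(t)$ are at least $-1/2$.
\item At most $8p\lambda^4\sum_{s\le t}V_s$ coordinates of $u(t)$ exceed $1$. All other indices have $\pi_j\ge p/3$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:introtool} is the case $p=m/N$. We begin with two lemmas that are used both for privacy and for utility. For $v\in\R^N$ and a vector $G$ indexed by subsets, let
$$(K_vG)_A=G_A\sum_{j\in A}v_j,\qquad (M_vG)_A=\frac1\lambda\sum_{j\notin A}v_jG_{A+j},\qquad \|G\|_*^2=\sum_A|A|\,G_A^2 .$$
By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\|K_vG\|\le\|v\|\,\|G\|_*\qquad\text{and}\qquad\|M_vG\|\le\|v\|\,\|G\|_*/\lambda .
\end{equation}

\begin{lemma}\label{lem:coef}
Fix $f$, let $G=(G_A(u))_{A\subseteq[N]}$, and let $V$ be the variance of $f(B)$.
\begin{enumerate}[label=(\alph*),itemsep=-1pt]
\item $\|G\|_*^2\le4p\lambda^4V\le1/100$. The sets of size $\Lambda+1$ contribute at most $\lambda^2e^{-2\Lambda}$ to $\|G\|_*^2$.
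\item Replacing the $j$th record changes $G$ by at most $\lambda\sqrt{\pi_j}$ in norm.
\item On $[-1,\infty)^N$, the derivative of $G(u)$ in direction $v$ is $-K_vG-M_vG$. Consequently, $G(u)$ is $\frac15$-Lipschitz there.
\end{enumerate}
\end{lemma}

\begin{proof}
The functions $\prod_{j\in A}(\one_{j\in B}-\pi_j)/\sqrt{\pi_j(1-\pi_j)}$ form an orthonormal basis. Let $\hat f(A)$ be the coefficients of $f$ in this basis, and let $\rho=4p\lambda^2\le1/25$. Since $\pi_j/(1-\pi_j)\le4p$,
\begin{equation}\label{eq:fourier}
G_A^2\le\lambda^2\rho^{|A|}\hat f(A)^2 .
\end{equation}
Item (a) follows from $\sum_{A\ne\emptyset}\hat f(A)^2=V\le1/4$, together with $k\rho^k\le\rho$ and $(\Lambda+1)\rho^{\Lambda+1}\le e^{-2\Lambda}$. For (b), apply \eqref{eq:fourier} to the difference between the two versions of $f$. This difference vanishes unless $j\in B$, so its second moment is at most $\pi_j$.

For (c), the mean $F$ of $f$ is multilinear in $\pi$, and $G_A=\lambda^{|A|+1}(\prod_{j\in A}\pi_j)\,\partial_AF$, where $\partial_A$ differentiates once in $\pi_j$ for each $j\in A$. As $\partial\pi_j/\partial u_j=-\pi_j$, the derivative of $G_A$ in $u_j$ is $-G_A$ if $j\in A$, and is $-G_{A+j}/\lambda$ otherwise. The Lipschitz bound follows from (a) and \eqref{eq:cs}.
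\end{proof}

\begin{lemma}\label{lem:drift}
Start \RW\ from any $u(0)$, and let $D(t)$ be the vector $D(G)$ of round $t$. Given the past and $f_t$, the step $w=u(t)-u(t-1)$ satisfies
$$\E w=D(t)\qquad\text{and}\qquad\E\|w\|^2\le\|D(t)\|_1\le2p\lambda^4V_t.$$
For every $j$, each of the two inequalities
$$-\tfrac12\ \le\ u_j(t)-u_j(0)\ \le\ \tfrac12+2\sum_{s\le t}D_j(s)$$
holds for all $t$ simultaneously, except with probability $e^{-\Lambda}$.
\end{lemma}

\begin{proof}
Let $b=\lambda^2/\sigma^2=100\Lambda^2$. As $w=D(G)-\sigma J(G)\xi$, the coordinate $w_j$ is Gaussian with mean $D_j(t)$ and variance $2D_j(t)/b$. By Lemma~\ref{lem:coef}(a), $\|D(t)\|_1\le2p\lambda^4V_t\le1/200$, which also gives the bound on $\E\|w\|^2$. Moreover, $\E e^{-bw_j}=\E e^{b(w_j-2D_j(t))}=1$. By Ville's inequality, each inequality fails with probability at most $e^{-b/2}$.
\end{proof}

\subsection{Privacy analysis of \RW}

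Let $\eta=e^{-\Lambda/4}$. The next lemma shows that one round reduces the distance between two executions by the amount that it leaks.

\begin{lemma}\label{lem:step}
Let $u,u'\in[-1,\infty)^N$ and $\Delta=u-u'$, with $\|\Delta\|\le2\eta$. Suppose that $S=S'$, or that they differ only in a record $j$ with $u'_j\ge2\Lambda-1$. Fix a query, let $G,G'\in\R^\III$ be computed from $(S,u)$ and $(S',u')$, and let $E=G-G'$. Update both $u$ and $u'$ with the same $Y=G+\sigma\xi$, and let $\Delta^+$ be their new difference. Then, for $\theta=\Lambda/\eta^2$,
$$\ln\E\, e^{\theta\|\Delta^+\|^2}\le\theta\left(\|\Delta\|^2-\|E\|^2+2\eta^2/T\right).$$
\end{lemma}

\begin{proof}
Let $\bar G=(G+G')/2$, and define $H\in\R^{N\times\III}$ by $H_{j,A}=\one_{j\in A}\bar G_A+J(G')_{j,A}$. By Lemma~\ref{lem:coef}(a), $\|H\|_F\le1/5$. We have
$$D(G)_j-D(G')_j=\sum_{A\ni j}\bar G_AE_A,\qquad J(G)(G-Y)-J(G')(G'-Y)=J(G')E-\sigma J(E)\xi .$$
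Therefore $\Delta^+=\bar\Delta-W$, where $\bar\Delta=\Delta+HE$ and $W=\sigma J(E)\xi$.

We claim that
\begin{equation}\label{eq:lin}
\|E\|\le\eta\qquad\text{and}\qquad\|E+H^\top\Delta\|\le\eta/\sqrt T.
\end{equation}
First suppose that $S=S'$. Lemma~\ref{lem:coef}(c) gives $\|E\|\le2\eta/5$. On the coordinates in $\III$,
$$E=-\int_0^1(K_\Delta+M_\Delta)\,G(u'+s\Delta)\,ds,\qquad H^\top\Delta=K_\Delta\bar G+M_\Delta G',$$
where $\bar G$ and $G'$ are extended by zero outside $\III$. On $\III$, the vector $G(u'+s\Delta)$ is within $\|\Delta\|/5$ of both $\bar G$ and $G'$, and $\|\cdot\|_*\le\sqrt\Lambda\|\cdot\|$. By \eqref{eq:cs}, these differences contribute at most $\frac25\sqrt\Lambda\|\Delta\|^2$ to $\|E+H^\top\Delta\|$. The only other contribution comes from the sets of size $\Lambda+1$, and is at most $\|\Delta\|e^{-\Lambda}$ by Lemma~\ref{lem:coef}(a).

If $S\ne S'$, then by Lemma~\ref{lem:coef}(b) the vector $G'$ moves by at most $\lambda\sqrt{pe^{1-2\Lambda}}\le e^{-\Lambda}$. This moves each of $E$ and $H^\top\Delta$ by at most $e^{-\Lambda}$. In both cases $\|E\|\le\eta$ and $\|E+H^\top\Delta\|\le2\sqrt\Lambda\eta^2+4e^{-\Lambda}\le\eta/\sqrt T$, which proves \eqref{eq:lin}.

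It follows that $\|\bar\Delta\|^2\le(2\eta+\eta/5)^2\le5\eta^2$, and that
\begin{align*}
\|\bar\Delta\|^2&=\|\Delta\|^2-2\|E\|^2+2\langle E+H^\top\Delta,E\rangle+\|HE\|^2\\
&\le\|\Delta\|^2-\left(2-\tfrac12-\tfrac1{25}\right)\|E\|^2+2\eta^2/T
\ \le\ \|\Delta\|^2-\tfrac54\|E\|^2+2\eta^2/T .
\end{align*}
The vector $W$ is a centered Gaussian whose covariance has trace
$$\tau=\sigma^2\|J(E)\|_F^2\le\sigma^2\Lambda\|E\|^2/\lambda^2=\|E\|^2/(100\Lambda).$$
In particular, $\theta\tau\le1/100$. For $z\sim N(0,s^2)$ with $\theta s^2\le1/4$, and any $v\in\R$,
$$\E\, e^{\theta z^2-2\theta vz}=(1-2\theta s^2)^{-1/2}\exp\Big(\frac{2\theta^2v^2s^2}{1-2\theta s^2}\Big)\le\exp\left(2\theta s^2+4\theta^2v^2s^2\right).$$
Applying this in an eigenbasis of the covariance of $W$ gives
$$\ln\E\, e^{\theta\|\Delta^+\|^2}\le\theta\|\bar\Delta\|^2+\theta\tau\left(2+4\theta\|\bar\Delta\|^2\right)\le\theta\|\bar\Delta\|^2+\theta\tau(2+20\Lambda)\le\theta\|\bar\Delta\|^2+\theta\|E\|^2/4 .\qedhere$$
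\end{proof}

Fix the analyst who chooses the queries, and fix its coins. Let ${\rm Run}(S,u)$ be the sequence of all the vectors $Y$ when \RW\ runs on $S$ with initial charges $u$. The analyst's view is a function of this sequence.

\begin{lemma}\label{lem:close}
Let $u,u'\in[0,\infty)^N$ with $\|u-u'\|\le\eta$. Suppose that $S=S'$, or that they differ only in a record $j$ with $u_j,u'_j\ge2\Lambda$. Then ${\rm Run}(S,u)\approx_{(\eps',\delta')}{\rm Run}(S',u')$, where $\eps'=4\eta\sqrt\Lambda/\sigma$ and $\delta'=(N+2)e^{-\Lambda}$.
\end{lemma}

\begin{proof}
In either execution, the queries and the charges are determined by the earlier vectors $Y$. Draw the sequence from ${\rm Run}(S,u)$, with noise vectors $\xi_t$, and feed it to both executions. Let $\Delta_t=u(t)-u'(t)$, and let $E_t$ be the vector $G-G'$ of round $t$. The logarithm of the ratio between the two densities at this sequence is
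\begin{equation}\label{eq:loss}
\sum_{t\le T}\Big(\frac{\|E_t\|^2}{2\sigma^2}+\frac{\langle E_t,\xi_t\rangle}{\sigma}\Big).
\end{equation}
Stop after the first round in which $\|\Delta_t\|>2\eta$, or $u_i(t)<u_i(0)-1/2$ for some $i$. Up to and including that round, Lemma~\ref{lem:step} applies. Hence the stopped process
$$\exp\Big(\theta\Big(\|\Delta_t\|^2+\sum_{s\le t}\|E_s\|^2-2\eta^2t/T\Big)\Big)$$
is a supermartingale, and its initial value is at most $e^\Lambda$. Except with probability $e^{-\Lambda}$ it stays below $e^{2\Lambda}$, which implies $\|\Delta_t\|^2+\sum_{s\le t}\|E_s\|^2\le4\eta^2$. By Lemma~\ref{lem:drift}, the second stopping condition occurs with probability at most $Ne^{-\Lambda}$. Outside these events we never stop, and $\sum_{t\le T}\|E_t\|^2\le4\eta^2$.

For $b=\sqrt\Lambda/\eta$, the variable $\exp\sum_t(b\langle E_t,\xi_t\rangle-b^2\|E_t\|^2/2)$ has mean one, so it exceeds $e^\Lambda$ with probability at most $e^{-\Lambda}$. Excluding this event too, $\sum_t\langle E_t,\xi_t\rangle\le\Lambda/b+2b\eta^2=3\eta\sqrt\Lambda$. Thus \eqref{eq:loss} is at most $\eps'$ with probability at least $1-\delta'$. This proves one direction, and the other is symmetric.
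\end{proof}

\begin{proof}[Proof of the privacy claim in Theorem~\ref{thm:tool}]
Let $S$ and $S'$ differ in record $j$. Starting from ${\rm Run}(S,0)$, raise the initial charge of $j$ to $2\Lambda$ in steps of size at most $\eta$. Then replace $S$ by $S'$, and lower the charge back to zero. This takes at most $5\Lambda/\eta$ applications of Lemma~\ref{lem:close}. By group privacy, ${\rm Run}(S,0)$ and ${\rm Run}(S',0)$ are indistinguishable with parameters $20\Lambda^{3/2}/\sigma=\eps$ and $5e\Lambda(N+2)e^{-3\Lambda/4}\le e^{-\Lambda/2}$.
\end{proof}

\subsection{Utility analysis of \RW}

\begin{proof}[Proof of the utility claims in Theorem~\ref{thm:tool}]
The $t$th answer is $F_t+\xi_\emptyset/(10\Lambda)$, and $|\xi_\emptyset|>\Lambda$ with probability at most $e^{-\Lambda}$. This gives Item~1. Item~2 is the lower bound in Lemma~\ref{lem:drift}. By the upper bound there, $u_j(t)>1$ implies $\sum_{s\le t}D_j(s)>1/4$. Item~3 follows since $\sum_{s\le t}\|D(s)\|_1\le2p\lambda^4\sum_{s\le t}V_s$. The total failure probability is at most $(T+2N)e^{-\Lambda}\le e^{-\Lambda/2}$.
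\end{proof}

\section{A New Construction for Private Prediction}

In this section we prove the formal version of Theorem~\ref{thm:intro}.

\begin{theorem}\label{thm:main}
Let $\alpha,\beta,\delta\in(0,\frac12)$, $\eps\in(0,1]$, and $T\ge1$. Every class of VC dimension $d$ has an $(\eps,\delta)$-private, $(\alpha,\beta)$-accurate predictor for $T$ rounds with sample size
$$O\Big(\frac{d}{\alpha^2\eps}\cdot\Lambda^{25}\Big),\qquad\text{where}\quad\Lambda=O\Big(\log\frac1\alpha\cdot\log\frac{dT}{\alpha\beta\delta}\Big).$$
\end{theorem}

\subsection{A simplified overview of our construction}

We let {\em teachers}, trained on random subsamples, vote on each query through \RW. A vote with a nearly certain outcome has negligible variance and costs almost nothing. We can afford $\tilde O(d)$ contested votes with $\tilde O(d)$ examples, so we must make sure that there are no more than that.

The predictor has to be right only on typical points. It stores a short list $L$ of past queries and a default hypothesis $g$. A teacher may contradict $g$ on a query only if storing that query would make progress. To measure progress, we try to cover the teacher's sample with sets on which two concepts disagree, and we pay for every stored query that gets covered. The price of covering only increases as $L$ grows, and it is bounded. This bounds the number of contested votes.

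On the other hand, $g$ is chosen so that almost all of its errors lie in one such set containing few stored queries. That set is cheap, so good covers include almost all of its sample points. Storing a typical error of $g$ therefore raises the price, and the teachers are allowed to correct it.

Two complications remain. First, the charges in \RW\ move randomly, and we need a nearly convex measure of progress so that this noise does not erode it. This is the purpose of the random marks below. Second, the argument gives accuracy on the training set, and we use privacy to pass to the distribution.

\paragraph{Parameters.}
Let $C_1$ be a large absolute constant, and let $C_2$ be a much larger one. Set
$$a=\frac1{\lceil C_1/\alpha\rceil},\qquad\Lambda=\Big\lceil C_2\ln\frac1a\cdot\ln\frac{dT}{a\beta\delta}\Big\rceil,\qquad\kappa=d\Lambda,\qquad m=\frac\kappa{a^2},$$
$$p=\Lambda^{-24},\qquad n=m/p,\qquad\ell=32\Lambda^3,\qquad K=1600\Lambda am .$$
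We first build a predictor for $n$ examples with a constant privacy parameter. It runs \RW\ on $N=n\ell$ records with privacy parameter $1/\ell$, so $\lambda^4=O(\Lambda^{22})$. For large $C_2$ we have $\Lambda\ge C_0\ln(2NT)$, and
\begin{equation}\label{eq:params}
p\lambda^4\le\frac1{3200\Lambda},\qquad 4K\le an,\qquad\frac{2NT}{\beta\delta}\le e^{\Lambda/100}.
\end{equation}
In particular, $C$ realizes at most $e^{\kappa/100}$ labelings of any $\max(n,T)$ points.

\subsection{Useful queries}

Fix points $x_1,\dots,x_n\in X$ and a finite sequence $L$ of points. Let $\FFF$ be the family of the sets $\{x:h(x)\ne h'(x)\}$ with $h,h'\in C$. A {\em cover} is a sequence $(U_1,\dots,U_k)$ of sets in $\FFF$, where $k\ge0$. Its cost is $\kappa k$ plus the number of entries of $L$ that lie in $\bigcup_iU_i$.

The {\em trace} of a cover on $B\subseteq[n]$ is $\tau=(k,(\tau_j)_{j\in B})$, where $\tau_j$ is the least $i$ with $x_j\in U_i$, or $0$ if there is none. Let $\cost_L(\tau)$ be the least cost of a cover with trace $\tau$, and let $\zero(\tau)=|\{j:\tau_j=0\}|$. Summing over all the traces on $B$, define
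$$Z(L,B)=\sum_\tau\exp\left(-\cost_L(\tau)-a\cdot\zero(\tau)\right).$$
Write $L+q$ for $L$ with $q$ appended. Clearly $Z(L+q,B)\le Z(L,B)$.

\begin{definition}
A point $q$ is {\em useful} for $(L,B)$ if $Z(L+q,B)\le\frac34Z(L,B)$. A set $U\in\FFF$ is {\em cheap} if it contains at most $\kappa$ entries of $L$.
\end{definition}

\begin{lemma}\label{lem:useful}
For every $L$ and every $B\subseteq[n]$:
\begin{enumerate}[label=(\alph*),itemsep=-1pt]
\item $e^{-a|B|}\le Z(L,B)\le2$.
\item $|\ln Z(L,B+j)-\ln Z(L,B)|\le\Lambda$ for every $j\notin B$.
\item If $U$ is cheap, then at most $32\kappa/a+2a|B|$ indices $j\in B$ are such that $x_j\in U$ and $x_j$ is not useful for $(L,B\setminus\{j\})$.
\end{enumerate}
\end{lemma}

\begin{proof}
The family $\FFF$ induces at most $e^{\kappa/50}\le e^{\kappa/2}/2$ subsets of $B$. So there are at most $(e^{\kappa/2}/2)^k$ traces of length $k$, and $\sum_\tau e^{-\kappa k/2}\le2$. This gives the upper bound in (a). The empty cover gives the lower bound.

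Draw a trace $\tau$ with probability proportional to its term in $Z(L,B)$, and let $\mathsf H$ be its entropy. Comparing with the sub-probability weights $e^{-\kappa k/2}/2$ gives $\mathsf H\le\frac\kappa2\E k+\ln2$, which is finite. Also,
$$\mathsf H=\E[\cost_L(\tau)+a\cdot\zero(\tau)]+\ln Z(L,B)\ge\kappa\,\E k-a|B|.$$
Together, these give
\begin{equation}\label{eq:entropy}
\kappa\,\E k\le2a|B|+2\ln2\qquad\text{and}\qquad\mathsf H\le a|B|+2\ln2 .
\end{equation}

A trace of length $k$ has at most $k+1$ extensions to $B+j$. None of them has a smaller cost, and one has the same cost. Hence $e^{-a}\le Z(L,B+j)/Z(L,B)\le\E k+1\le n+2$, which proves (b).

For (c), write $Z=Z(L,B)$ and $Z_j=Z(L,B\setminus\{j\})$. We count two kinds of indices separately.

\emph{Indices with $Z_j<Z/2$.} The term of a trace is at most the term of its restriction to $B\setminus\{j\}$. So the best guess for $\tau_j$, given the rest of $\tau$, is correct with probability at most $Z_j/Z<1/2$. By Jensen's inequality, the conditional entropy of $\tau_j$ given the rest is at least $\ln2$. By the chain rule, these conditional entropies sum to at most $\mathsf H$. By \eqref{eq:entropy}, there are at most $2a|B|+2$ such indices.

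\emph{Indices with $Z_j\ge Z/2$.} Appending $x_j$ to $L$ increases the cost of every cover that covers $x_j$. Therefore
$$Z(L+x_j,B\setminus\{j\})\le e^aZ\cdot\Pr[\tau_j=0]+Z_j/e .$$
If $x_j$ is not useful, then $\Pr[\tau_j=0]\ge(\frac34-\frac1e)/(2e^a)\ge1/15$. Let $y(\tau)$ be the number of $j\in B$ with $x_j\in U$ and $\tau_j=0$. Appending $U$ to a cover induces an injective map on traces. It increases the cost by at most $2\kappa$ and removes $y(\tau)$ zeros, so it multiplies the probability of $\tau$ by at least $e^{ay(\tau)-2\kappa}$. Summing over $\tau$ gives $\E e^{ay(\tau)}\le e^{2\kappa}$, and hence $\E y(\tau)\le2\kappa/a$. Thus at most $30\kappa/a$ indices of this kind lie in $U$ and are not useful.
\end{proof}

\subsection{Teachers}

\begin{definition}
A {\em teacher} receives $L$, a hypothesis $g$, and the labeled examples indexed by a set $B\subseteq[n]$. It draws independent {\em marks} $\omega_j\sim{\rm Exp}(1)$ for $j\in B$, and sets $\omega_j=0$ for $j\notin B$. Let $\mu_\omega$ be the distribution over $R\subseteq B$ given by
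$$\mu_\omega(R)\ \propto\ Z(L,R)^{-1/\Lambda}\prod_{j\in R}\omega_j^2 .$$
The teacher {\em trusts} a point $q$ if $\Pr_{R\sim\mu_\omega}[q\text{ is useful for }(L,R)]\ge1/2$. Its {\em vote} on $q$ is $h_B(q)$ if it trusts $q$, and $g(q)$ otherwise. Here $h_B\in C$ minimizes the error on its examples, with ties broken by a fixed rule.
\end{definition}

By Lemma~\ref{lem:useful}(b), adding one index to $R$ changes $Z(L,R)^{-1/\Lambda}$ by a factor in $[1/e,e]$. We first show that a teacher trusts most of the sample points in a cheap set.

\begin{lemma}\label{lem:trust}
Let $B$ contain each $j\in[n]$ independently with probability $\pi_j\le3p$, and let $U$ be cheap. There are numbers $b_j\ge0$ such that the teacher fails to trust $x_j$ with probability at most $3p+2b_j$, and $\sum_{j:\,x_j\in U}\pi_jb_j=O(am)$.
\end{lemma}

\begin{proof}
Let $\omega^{-j}$ be $\omega$ with its $j$th coordinate set to zero. Let $\beta_j(\omega)$ be the probability, over $R\sim\mu_{\omega^{-j}}$, that $x_j$ is not useful for $(L,R)$, and let $b_j=\E\beta_j(\omega)$. If $x_j$ is not trusted, then $j\in B$ or $\beta_j(\omega)>1/2$. Markov's inequality gives the first claim.

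Suppose that $\omega_j\ge1$. Pairing each $R\not\ni j$ with $R+j$, we get
$$\Pr_{R\sim\mu_\omega}\big[j\in R\text{ and }x_j\text{ is not useful for }(L,R\setminus\{j\})\big]\ \ge\ \frac{\omega_j^2/e}{1+e\omega_j^2}\,\beta_j(\omega)\ \ge\ \frac{\beta_j(\omega)}{11}.$$
Summing over $j$ and applying Lemma~\ref{lem:useful}(c) to each $R$,
$$\sum_{j:\,x_j\in U}\one_{\omega_j\ge1}\,\beta_j(\omega)\le11\left(32\kappa/a+2a|B|\right).$$
The event $\omega_j\ge1$ has probability $\pi_j/e$ and is independent of $\beta_j(\omega)$. Take expectations, and use $\E|B|\le3m$ and $\kappa/a=am$.
\end{proof}

Next we define the measure of progress. For $v\in\R^n$, let $\omega_j=\max(v_j,0)$ and
$$P_L(v)=\sum_{R\subseteq[n]}Z(L,R)^{-1/\Lambda}\prod_{j\in R}\omega_j^2,\qquad\Phi_L(v)=\Lambda\ln\frac{P_L(v)}{\prod_j(1+\omega_j^2)} .$$

\begin{lemma}\label{lem:phi}
For all $L$, all $q\in X$, and all $v,w\in\R^n$:
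\begin{enumerate}[label=(\alph*),itemsep=-1pt]
\item $-1\le\Phi_L(v)\le a\,|\{j:v_j>0\}|$.
\item $\Phi_{L+q}(v)\ge\Phi_L(v)$. The difference is at least $1/7$ if the teacher with marks $\omega$ trusts $q$.
\item $\|\nabla\Phi_L(v)\|_\infty\le4\Lambda$ and $\Phi_L(v+w)\ge\Phi_L(v)+\langle\nabla\Phi_L(v),w\rangle-4\Lambda\|w\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The fraction in $\Phi_L$ is an average of $Z(L,R)^{-1/\Lambda}$ over subsets $R$ of $\{j:v_j>0\}$, so (a) follows from Lemma~\ref{lem:useful}(a). By Jensen's inequality, the difference in (b) is
$$\Lambda\ln\E_{R\sim\mu_\omega}\Big(\frac{Z(L,R)}{Z(L+q,R)}\Big)^{1/\Lambda}\ \ge\ \E_{R\sim\mu_\omega}\ln\frac{Z(L,R)}{Z(L+q,R)} .$$
This is nonnegative, and it is at least $\frac12\ln\frac43\ge\frac17$ when $q$ is trusted.

For (c), note that $\Phi_L$ is continuously differentiable. Let $\mu_j=\Pr_{R\sim\mu_\omega}[j\in R]\le\min(1,e\omega_j^2)$. The $j$th partial derivative of $\ln P_L$ is $2\mu_j/\omega_j\in[0,4]$ if $v_j>0$, and is zero otherwise. The derivative of $\ln(1+\omega_j^2)$ lies in $[0,1]$. This bounds the gradient. Along a segment in direction $w$, apart from finitely many points, the second derivative of $\ln P_L$ equals
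$${\rm Var}_{R\sim\mu_\omega}\Big(\sum_{j\in R}\frac{2w_j}{\omega_j}\Big)-\sum_{j:\,\omega_j>0}\frac{2\mu_jw_j^2}{\omega_j^2}\ \ge\ -2e\|w\|^2,$$
and that of $\sum_j\ln(1+\omega_j^2)$ is at most $2\|w\|^2$. So the second derivative of $\Phi_L$ is at least $-8\Lambda\|w\|^2$, and we integrate twice.
\end{proof}

\subsection{The predictor}

\begin{algorithm}[H]
\caption{\bf \PR}
{\bf Initial input:} A labeled dataset $S=((x_1,y_1),\dots,(x_n,y_n))$.
\begin{enumerate}[itemsep=-1pt]
\item\label{step:relabel} Select a labeling of $x_1,\dots,x_n$ realized by $C$, with probability proportional to $e^{-r}$, where $r$ is its number of errors on $S$. Let $\hat S$ be the relabeled dataset, and let $c\in C$ be consistent with $\hat S$.
\item Instantiate \RW\ on $\ell$ copies of $\hat S$, with parameters $T,1/\ell,\Lambda,p$. Let $L$ be empty, and let $g$ be a fixed concept in $C$.
\item For $t=1,\dots,T$:
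\begin{enumerate}[topsep=-2pt,itemsep=0pt]
\item Draw $I_t\in\{0,1,2,\dots\}$ with $\Pr[I_t\ge i]=2^{-i}$, and let $\vartheta_t=\frac34-\frac{I_t}{4\Lambda}$.
\item Obtain $q_t$, and pose the following query $f_t$ to \RW. Run one teacher on the sampled part of each copy, and return the probability, over independent marks, that at least $\vartheta_t\ell$ teachers vote $1-g(q_t)$ on $q_t$.
\item If the answer is below $1/2$, output $g(q_t)$. Otherwise, output $1-g(q_t)$ and append $q_t$ to $L$.
\item\label{step:refresh} If $q_t$ was appended, $|L|<K$, and $\kappa$ divides $|L|$, then run the exponential mechanism with parameter $\kappa/K$ on the labelings of $L$ realized by $C$. The score of a labeling is the least number of errors on $\hat S$ of a concept with that labeling. Let $g\in C$ have the selected labeling, and choose it by a fixed rule that does not use $\hat S$.
\end{enumerate}
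\end{enumerate}
\end{algorithm}

The coins of round $t$ can be drawn before $q_t$ arrives. The hypothesis $h_t$ is then the function that maps a query to the label that would be output.

\subsubsection{Privacy analysis of \PR}

The second sentence of the following lemma is needed for the utility analysis.

\begin{lemma}\label{lem:priv}
\PR\ is $(7,e^{-\Lambda/3})$-private. This remains true if the adversary also sees $L$ and $g$, obtains the outcome of one additional $(1,0)$-DP computation on $\hat S$, and may end the execution by posing a query of its own to \RW\ in place of some $f_t$.
\end{lemma}

\begin{proof}
First consider neighboring relabeled datasets $\hat S,\hat S'$. We switch from one to the other in two stages. In the first stage we switch only the input of \RW. The rest of the execution acts as an analyst, so Theorem~\ref{thm:tool} and group privacy for $\ell$ records give parameters $(1,e\ell e^{-\Lambda/2})$. In the second stage we switch the input of Step~\ref{step:refresh}, which runs at most $K/\kappa$ times, and of the additional computation. Composition gives $(2,0)$. Together the parameters are $(3,e^{-\Lambda/3})$.

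Step~\ref{step:relabel} is handled as in \cite{BNS}. Let $S,S'$ differ in example $j$. Consider a realizable labeling of the other $n-1$ points, with $r$ errors on them. Under either dataset, the total weight of its extensions lies in $[e^{-r-1},2e^{-r}]$. So its probabilities under $S$ and $S'$ differ by a factor of at most $(2e)^2\le e^4$. Given this labeling, any two possible relabeled datasets are neighboring or equal. The lemma follows by summing over the labelings.
\end{proof}

\subsubsection{Utility analysis of \PR}

Call round $t$ {\em good} if the noise in the answer of \RW\ has magnitude at most $1/10$, if $\vartheta_t\ge1/2$, and if all coordinates of $u(t)$ are at least $-1/2$.

\begin{lemma}\label{lem:few}
Fix $\hat S$ and an adversary. With probability at least $1-3e^{-\Lambda/2}$, all rounds are good, and at all times $|L|<K$ and at most $an$ coordinates of $u$ exceed $1$.
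\end{lemma}

\begin{proof}
Given the past and $q_t$, let $o_t$ be the expected fraction of teachers that vote $1-g(q_t)$, over the subsample and the marks. Call the round {\em costly} if $\vartheta_t\le o_t+\frac1{8\Lambda}$, and {\em sure} if $\vartheta_t\le o_t-\frac1{8\Lambda}$. The teachers are independent, so Hoeffding's inequality gives the following.
\begin{itemize}[itemsep=-1pt]
\item If the round is not costly, then $V_t\le F_t\le e^{-\Lambda}$. If it is also good, then $q_t$ is not appended.
\item If the round is sure, then $F_t\ge1-e^{-\Lambda}$. If it is also good, then $q_t$ is appended.
\end{itemize}
Let $\chi_t$ be the probability, over $I_t$, that the round is costly. Since $\Pr[I_t\ge i+1]\ge\frac12\Pr[I_t\ge i]$ for every integer $i$, the round is sure with probability at least $\chi_t/2$.

\emph{The potential.} Let $u^i\in\R^n$ be the charges of the $i$th copy, and let $\zeta\in\R^n$ have independent ${\rm Exp}(1)$ coordinates. Define
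$$\Psi_L(u)=\frac1\ell\sum_{i=1}^\ell\E_\zeta\,\Phi_L\big(\zeta+(\ln p)\one-u^i\big).$$
Suppose that $u\ge-1$ coordinatewise. Then $\zeta_j+\ln p-u^i_j$ is positive with probability $pe^{-u^i_j}$, and is ${\rm Exp}(1)$ given that it is positive. So the positive parts are distributed exactly as the marks of the $i$th teacher. By Lemma~\ref{lem:phi}(a), $-1\le\Psi_L(u)\le3am$ in this case, and $-1\le\Psi_L(u)\le n$ always.

\emph{One round.} Condition on the past and on $q_t$, and suppose that all earlier rounds were good. Let $L$ be the list before round $t$. Let $L^*=L+q_t$ if the round is sure, and $L^*=L$ otherwise. Note that $L^*$ does not depend on the Gaussian noise of this round.

A teacher votes against $g$ only on points that it trusts. By Lemma~\ref{lem:phi}(b), passing from $L$ to $L^*$ increases $\Psi$ in expectation by at least $\frac{\chi_t}2\cdot\frac{o_t}7$. If $o_t<1/4$, then a costly round has $I_t>\Lambda$, and so $\chi_t\le2^{-\Lambda}$. In either case the expected increase is at least $(\chi_t-2^{-\Lambda})/56$.

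Now condition also on $I_t$. By Lemma~\ref{lem:phi}(c), Lemma~\ref{lem:drift} and \eqref{eq:params}, the update of the charges decreases $\Psi_{L^*}$ in expectation by at most $8\Lambda\|D(t)\|_1\le V_t/200$. As $\E V_t\le\chi_t+e^{-\Lambda}$, we obtain
\begin{equation}\label{eq:progress}
\E\,\Psi_{L^*}(u(t))\ \ge\ \Psi_L(u(t-1))+\chi_t/100-2^{-\Lambda}.
\end{equation}

\emph{Counting the costly rounds.} Let $M=3am+1$, and let $L_t$ be the list after round $t$. Set $Q_t=2M-1-\Psi_{L_t}(u(t))$ if rounds $1,\dots,t$ are good, and $Q_t=0$ otherwise. In the former case $M\le Q_t\le2M$. In a good round $L_t$ extends $L^*$. Hence, under the conditioning above, whether or not round $t$ is good,
$$Q_t\ \le\ 2M-1-\Psi_{L^*}(u(t))+n\cdot\one[\text{some coordinate of $u(t)$ is below $-1$}].$$
By Lemma~\ref{lem:drift}, started at $u(t-1)$, the last event has probability at most $Ne^{-\Lambda}$. With \eqref{eq:progress} and $\nu=e^{-\Lambda/2}$, this gives $\E Q_t\le Q_{t-1}-\chi_t/100+\nu$. So for $s=1/(200M)$,
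$$\E\big[Q_t(1+s)^{\one[\text{round $t$ is costly}]}\big]\ \le\ Q_{t-1}-\chi_t/100+\nu+2Ms\chi_t\ \le\ (1+\nu)Q_{t-1}.$$
The outer inequality is trivial if an earlier round was not good. By induction and Markov's inequality, the probability that all rounds are good and at least $K$ are costly is at most $2(1+\nu)^T(1+s)^{-K}\le4e^{-\Lambda}$, where we used $K\ge400M\Lambda$.

Exclude this event, the failure event of Theorem~\ref{thm:tool}, and the event that $I_t>\Lambda$ for some $t$. Their total probability is at most $3e^{-\Lambda/2}$. Then all rounds are good, $|L|<K$, and $\sum_tV_t\le K$. So at most $8p\lambda^4K\le an$ charges exceed $1$ at any time.
\end{proof}

Let $\miss_t(x,y)$ be the expected fraction of teachers whose vote on $x$ is not $y$. It is computed from the values of $L$, $g$ and $u$ before round $t$.

\begin{lemma}\label{lem:train}
Fix $\hat S$ and an adversary. With probability at least $1-4e^{-\Lambda/2}$, for every $t$ there are only $O(an)$ indices $j$ with $\miss_t(x_j,c(x_j))>1/24$. The implied constant does not depend on $C_1$ or $C_2$.
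\end{lemma}

\begin{proof}
In Step~\ref{step:refresh}, the labeling given by $c$ has score zero. By Fact~\ref{fact:em}, except with probability $e^{-\Lambda}$ per call, the selected score is at most $\frac{2K}\kappa(\kappa+\Lambda)\le4K\le an$. Assume this and the conclusion of Lemma~\ref{lem:few}, and fix $t$. There is then a concept $g^*$ with at most $an$ errors on $\hat S$ that agrees with $g$ on all but the last $\kappa$ entries of $L$. (Before the first call, take $g^*=c$.) So $U=\{x:g(x)\ne g^*(x)\}$ is cheap.

Fix a teacher. Call $j$ {\em light} if its inclusion probability in this teacher's copy is below $p/3$. If the vote on $x_j$ is not $c(x_j)$, then one of the following holds.
\begin{enumerate}[itemsep=0pt]
\item The index $j$ is light, or $g^*(x_j)\ne c(x_j)$. There are at most $2an$ such indices.
\item The index $j$ is not light and $h_B(x_j)\ne c(x_j)$. The concept $h_B$ is consistent with the subsample. A labeling with more than $6an$ errors on indices that are not light is consistent with probability at most $e^{-2anp}=e^{-2\kappa/a}$. By a union bound over at most $e^\kappa$ labelings, the expected number of such indices is at most $6an+ne^{-\kappa/a}\le7an$.
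\item The index $j$ is not light, $x_j\in U$, and $x_j$ is not trusted. By Lemma~\ref{lem:trust}, this has probability at most $3p+2b_j$, and the $b_j$ of these indices sum to $O(am/p)=O(an)$.
\end{enumerate}
Averaging over the teachers gives $\miss_t(x_j,c(x_j))\le3p+e_j$, where $e_j\ge0$ and $\sum_je_j=O(an)$. The lemma follows, as $3p\le1/48$.
\end{proof}

It remains to pass from the training set to the distribution.

\begin{lemma}\label{lem:acc}
\PR\ is $(\alpha,\beta)$-accurate.
\end{lemma}

\begin{proof}
Fix $\DDD$ and an adversary. The conclusion of Fact~\ref{fact:vc} holds for $S\sim\DDD^n$ except with probability $e^{-\Lambda}$. Fix any one sample for which it holds, and take one concept for each labeling of that sample. This gives a set $\mathcal N\subseteq C$ of size at most $e^\kappa$, independent of $S$, such that every concept disagrees with some member of $\mathcal N$ with probability at most $a$.

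For the analysis only, select $c^\circ\in\mathcal N$ by the exponential mechanism with parameter $1$, scored by the number of errors on $\hat S$. By Facts~\ref{fact:vc} and~\ref{fact:em}, except with probability $3e^{-\Lambda}$, the concept $c$ has at most $an$ more errors on $S$ than the best concept does, and
\begin{equation}\label{eq:circ}
|\{j:c^\circ(x_j)\ne c(x_j)\}|\le3an\qquad\text{and}\qquad\error_\DDD(c^\circ)\le\opt+6a .
\end{equation}
Let $\rho_t$ be the probability that a fresh point $x$ has $\miss_t(x,c^\circ(x))>1/8$.

Suppose that round $t$ is good, so that $\vartheta_t\in[\frac12,\frac34]$, and let $\miss_t(x,c^\circ(x))\le1/8$. The expected fraction of votes against $g(x)$ is at most $1/8$ if $g(x)=c^\circ(x)$, and is at least $7/8$ otherwise. By Hoeffding's inequality, $h_t(x)=c^\circ(x)$ in both cases. Hence, in a good round,
\begin{equation}\label{eq:err}
\error_\DDD(h_t)\le\error_\DDD(c^\circ)+\rho_t .
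\end{equation}

Fix $t$ and let $k=\lceil\log_2(4T/\beta)\rceil$. We bound $\E\rho_t^k$. Given test points $w_1,\dots,w_k$, consider the following {\em probe}. Run $t-1$ rounds against the adversary, which is not told the test points. Then ask \RW\ for the probability that, for every $i\in[k]$, at least $\ell/12$ teachers vote against $c^\circ(w_i)$ on $w_i$. The probe {\em fires} if the answer is at least $1/2$. Except with probability $e^{-\Lambda}$, the noise in this answer is at most $1/10$ in magnitude. In that case, by Hoeffding's inequality, the probe fires if $\miss_t(w_i,c^\circ(w_i))>1/8$ for all $i$, and does not fire if $\miss_t(w_i,c^\circ(w_i))\le1/24$ for some $i$.

Draw $S\sim\DDD^n$, and take as test points the points of $S$ at $k$ distinct random positions. Let $S'$ be $S$ with the examples at those positions redrawn from $\DDD$.
\begin{itemize}[itemsep=0pt]
\item When we run on $S'$, the test points are independent of the state before round $t$ and of $c^\circ$. So the probe fires with probability at least $\E\rho_t^k-e^{-\Lambda}$.
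\item When we run on $S$, the positions are independent of $S$, of that state, and of $c^\circ$. By Lemma~\ref{lem:train} and \eqref{eq:circ}, the probe fires with probability at most $(C_3a)^k+e^{-\Lambda/3}$. Here $C_3\ge1$ is a constant that does not depend on $C_1$ or $C_2$.
\end{itemize}
For fixed test points, the probe is $(7,e^{-\Lambda/3})$-DP by Lemma~\ref{lem:priv}. Apply group privacy for each choice of $S$, $S'$ and the positions, and then average. By the choice of $\Lambda$, we get
$$\E\rho_t^k\ \le\ e^{7k}\left((C_3a)^k+(k+2)e^{-\Lambda/3}\right)\ \le\ 2\,(e^7C_3a)^k .$$
By Markov's inequality, $\rho_t>2e^7C_3a$ with probability at most $2\cdot2^{-k}\le\beta/(2T)$.

Take a union bound over $t$, and combine it with Lemma~\ref{lem:few}, \eqref{eq:circ} and \eqref{eq:err}. With probability at least $1-\beta$, every $h_t$ has error at most $\opt+(6+2e^7C_3)a$. This is at most $\opt+\alpha$ when $C_1$ is large enough.
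\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $\lceil e^7n/\eps\rceil$ examples, run \PR\ on $n$ of them, chosen at random. For each fixed adversary, Lemma~\ref{lem:priv} and Fact~\ref{fact:sub} show that its view is $(\eps,\delta)$-DP. The chosen examples are distributed as $\DDD^n$, so Lemma~\ref{lem:acc} gives accuracy. Finally, $n=d\Lambda^{25}/a^2$.
\end{proof}

\subsection{Everlasting robust prediction}

Following \cite{Stemmer}, consider an endless stream in which each query is, independently with probability $\gamma$, a fresh point from the marginal of $\DDD$. Otherwise it is chosen by an adversary that sees all the earlier queries and outputs.

\begin{corollary}\label{cor:ever}
Every class of VC dimension $d$ has a predictor that is $(\eps,\delta)$-private with respect to its training set on every stream, and is $(\alpha,\beta)$-accurate for all time on the streams just described. Its sample size is
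$\frac{d}{\alpha^2\eps}\cdot\polylog\big(\frac{d}{\alpha\beta\gamma\delta}\big)$.
\end{corollary}

\begin{proof}
Split the training set into two parts. Use the first with Theorem~\ref{thm:main}, at confidence $\beta/2$, for $T=\Theta\big((d+\ln\frac1\beta)/(\alpha^2\gamma)\big)$ rounds. The theorem applies because an adversary can generate the honest queries itself.

By the Chernoff bound and Fact~\ref{fact:vc}, with probability $1-\beta/4$, any two concepts that agree on the honest queries of these rounds disagree with probability at most $\alpha/2$. Take one concept for each realizable labeling of all $T$ queries. There are at most $(T+1)^d$ of them, and one has error at most $\opt+\alpha/2$. As in \cite{BNS,ABM}, select among them with the exponential mechanism on the second part. By Facts~\ref{fact:vc} and~\ref{fact:em}, $O\big((d\ln(T+1)+\ln\frac1\beta)/(\alpha^2\eps)\big)$ examples suffice for the selected concept to have error at most $\opt+\alpha$ with probability $1-\beta/4$.

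Answer all later queries with this concept. Each example belongs to only one of the two parts, so the whole execution is $(\eps,\delta)$-private.
\end{proof}

\end{document}
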